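\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill{$\rule{6pt}{6pt}$}}
\newenvironment{proof}{\noindent{\bf Proof}:}{\qed\medskip}

\newcommand{\defeq}{\stackrel{\Delta}{=}}
\newcommand{\C}{{\bf{C}}}
\newcommand{\cA}{{\mathcal{A}}}

\title{\bf A counting proof of the exponential lower bound for $2$-probe smooth codes with small error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\C:\{0,1\}^n \to \{0,1\}^m$ be a $(2,c,\epsilon)$ {\em smooth
code}: each message bit can be recovered with error at most $\epsilon$
by two non-adaptive probes, and no index is probed with probability
above $c/m$. The code need not be linear. Jain~\cite{jain} used
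information theory to show that $m \geq 2^{\frac{n}{320c^2}-1}$ when
$\epsilon \leq \frac{c^2}{8n^2}$.

We prove this theorem by a short counting argument. It looks at just
$n+1$ codewords, and its tools are the union bound and the fact that a
set of size $m$ can be halved at most $\log_2 m$ times. It uses no
matchings, entropy or matrices. It gives
$\log_2 m \geq (1-(n+1)\epsilon)\frac{n}{c}-2$, which improves both the
exponent and the permitted error in Jain's theorem. Unlike the quantum
and matrix proofs, it does not cover constant error.
\end{abstract}

\section{Introduction}
Smooth codes are due to Katz and Trevisan~\cite{kt}. We use the
definition in the form adopted by Jain~\cite{jain}.

\begin{definition}
\label{def:smooth}
Let $c>1$ and $0 \leq \epsilon < 1/2$, and let $q,n,m$ be positive
integers. A map $\C:\{0,1\}^n \to \{0,1\}^m$ is a $(q,c,\epsilon)$
smooth code if some randomized algorithm $\cA$ has the following
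properties for each $i \in [n]$.
\begin{enumerate}
\item $\Pr[\cA(\C(x),i) \neq x_i] \leq \epsilon$ for each $x \in \{0,1\}^n$.
\item Each index $j \in [m]$ is read by $\cA(\cdot,i)$ with probability at most $c/m$.
\item $\cA(\cdot,i)$ reads at most $q$ indices, chosen non-adaptively.
\end{enumerate}
\end{definition}
{\bf Remark:} Nothing is assumed about the map $\C$, or about how $\cA$
combines the bits it reads.

\medskip
Kerenidis and de Wolf~\cite{kdw} proved by quantum information theory
that $m = 2^{\Omega(n)}$ when $q=2$ and $c,\epsilon$ are constants.
Jain~\cite{jain} gave a classical proof for $\epsilon \leq
\frac{c^2}{8n^2}$. He extracts matchings from the decoder, estimates
conditional mutual informations along their edges, prunes twice by
Markov's inequality, and shows that certain sets defined by conditional
entropy keep doubling. Ben-Aroya, Regev and de Wolf~\cite{brw} later
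gave a non-quantum proof for constant error, based on a hypercontractive
inequality for matrix-valued functions. The shortest earlier route we
know for general codes turns the decoder into $m \times m$ matrices
$A_1,\ldots,A_n$ and bounds the expected operator norm of $\sum_i \pm
A_i$. This takes the non-commutative Khintchine inequality, or a
trace-moment computation in its place; see~\cite{briet,agkm} for
arguments of this kind.

Elementary proofs are known under extra assumptions. Goldreich, Karloff,
Schulman and Trevisan~\cite{gkst} treat linear codes by counting edges
in a subset of the hypercube, and another proof for linear codes appears
in~\cite[Appendix A]{ag}. Bhattacharyya, Chandran and
Ghoshal~\cite[Section 1.1]{bcg} sketch a combinatorial proof for
decoders that output the parity of the two bits and never err.

We give an elementary proof with no such assumptions. The second
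assertion below is Jain's theorem.

\begin{theorem}
\label{thm:main}
Every $(2,c,\epsilon)$ smooth code $\C:\{0,1\}^n \to \{0,1\}^m$ satisfies
\begin{equation}
\label{eqn:main}
n\,\bigl(1-(n+1)\epsilon\bigr) \;\leq\; c\,(\log_2 m + 2).
\end{equation}
In particular, if $\epsilon \leq \frac{c^2}{8n^2}$, then
$m \geq 2^{\frac{n}{320c^2}-1}$.
\end{theorem}

The idea is to turn on the message bits one at a time and watch which
bits of the codeword flip. We mark an index at its first flip, at its
last flip, and whenever the set of indices sharing its history of flips
shrinks by half or more. Each index is thus marked at most $\log_2 m+2$
times. But a decoder that follows the $i$-th message bit correctly
throughout must read an index marked at step $i$, so by smoothness many
indices are marked at every step.

Several ingredients come from earlier work. The sequence of messages is
the usual one from hybrid arguments. Splitting along a coordinate and
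charging the smaller side is the standard proof of the hypercube edge
bound used for linear codes (see~\cite{gkst,dvir}), and our halving sets
play the part of Jain's doubling sets. Bri\"et~\cite{briet} already
works directly with the smooth decoder instead of with matchings. Block
et al.~\cite{block} use the truth table of an errorless decoder to
single out exceptional indices, which they control by a random
restriction before applying~\cite{kdw}. To our knowledge, the new points
are that flips along a single path can stand in for linearity, and that
first and last flips account for every decoding rule other than a
parity.

\section{Preliminaries}
\label{sec:prelim}
Logarithms are to base $2$. We write $[i] = \{1,\ldots,i\}$, with $[0] =
\emptyset$.

Let $q=2$, and fix $i$ and the coins of $\cA$. By non-adaptivity, this
fixes the indices that are read. If none is read, the output is
constant. Otherwise the output on $y \in \{0,1\}^m$ is $g(y_j,y_k)$ for
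a fixed function $g:\{0,1\}^2 \to \{0,1\}$, where $j,k$ are the indices
read (with $j=k$ if there is only one).

Exactly $\binom{4}{2}=6$ functions $g(a,b)$ take each of the values $0$
and $1$ twice. They are $a$, $b$, $a \oplus b$ and their complements.

\section{Proof of Theorem~\ref{thm:main}}
For $0 \leq s \leq n$, let $x^s \defeq 1^s0^{n-s}$ and $y^s \defeq
\C(x^s)$. Thus $x^s_i=0$ for $s<i$, and $x^s_i=1$ for $s \geq i$. Say
that an index $j \in [m]$ {\em flips} at step $s \in [n]$ if $y^s_j \neq
y^{s-1}_j$, and let $F_j$ be the set of steps at which $j$ flips. For $0
\leq i \leq n$, let
$$ S_j^i \defeq \{\, l \in [m] : F_l \cap [i] = F_j \cap [i] \,\}. $$
Say that $j$ is {\em marked} at step $i \in [n]$ if $i$ is the first or
the last element of $F_j$, or if $|S_j^i| \leq \frac{1}{2}|S_j^{i-1}|$.
The marks depend only on the code.

We first observe that marks are rare.

\begin{claim}
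\label{claim:few}
Each index $j$ is marked at no more than $\log m + 2$ steps.
\end{claim}
\begin{proof}
Since $[m] = S_j^0 \supseteq S_j^1 \supseteq \cdots \supseteq S_j^n \ni
j$, at most $\log m$ steps satisfy $|S_j^i| \leq \frac12|S_j^{i-1}|$.
The first and last flips contribute at most two more.
\end{proof}

The main lemma says that a correct decoding rule cannot avoid the marks.

\begin{lemma}
\label{lem:main}
Let $i \in [n]$, $j,k \in [m]$ and $g:\{0,1\}^2 \to \{0,1\}$ satisfy
$g(y^s_j,y^s_k) = x^s_i$ for all $0 \leq s \leq n$. Then $j$ or $k$ is
marked at step $i$.
\end{lemma}
\begin{proof}
The value $g(y^s_j,y^s_k)$ changes at step $i$ and at no other step. So
$g$ is not constant, and at least one of $j,k$ flips at step $i$.

If $g$ equals $0$ on only one input, the pair $(y^s_j,y^s_k)$ is the
same for all $s<i$, so this flip is a first flip. If $g$ equals $1$ on
only one input, the pair is the same for all $s \geq i$, so it is a last
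flip.

Otherwise $g(a,b)$ is $a$, $b$ or $a \oplus b$, up to complement. In the
first two cases $F_j = \{i\}$ or $F_k=\{i\}$, and we again have a first
flip. In the third case $j$ and $k$ flip at the same steps before $i$,
and exactly one of them flips at step $i$. Hence $S_j^i$ and $S_k^i$ are
disjoint subsets of $S_j^{i-1} = S_k^{i-1}$, and one of them has at most
half its size.
\end{proof}

It remains to count the marks in two ways.

\medskip
\begin{proof} {\bf [Theorem~\ref{thm:main}]}
Let $B_i$ be the set of indices marked at step $i$. Run $\cA(\cdot,i)$
on all of $y^0,\ldots,y^n$ with the same coins. By the union bound, all
$n+1$ answers are correct with probability at least $1-(n+1)\epsilon$.
For such coins the output is not constant, so it has the form
$g(y_j,y_k)$ of Section~\ref{sec:prelim}, and by Lemma~\ref{lem:main} an
index of $B_i$ is read. Smoothness now gives
$$ 1-(n+1)\epsilon \;\leq\; \Pr[\cA(\cdot,i) \mbox{ reads an index of } B_i]
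\;\leq\; \frac{c}{m}\,|B_i| . $$
By Claim~\ref{claim:few}, $\sum_i |B_i| \leq m(\log m+2)$. Summing over
$i \in [n]$ therefore proves~(\ref{eqn:main}).

Now let $\epsilon \leq \frac{c^2}{8n^2}$ and $t \defeq
\frac{n}{320c^2}$. If $t \leq 1$, then $m \geq 1 \geq 2^{t-1}$. If
$t>1$, then $(n+1)\epsilon \leq \frac{c^2}{4n} < \frac12$,
and~(\ref{eqn:main}) gives $\log m \geq \frac{n}{2c}-2 = 160ct-2 \geq
t-1$.
\end{proof}

\section{Conclusion}
Jain's theorem follows from counting flips along one path of messages.
For $\epsilon \leq \frac{1}{2(n+1)}$ the same count gives $m \geq
2^{\frac{n}{2c}-2}$. We close with three remarks, none of which is
needed for Theorem~\ref{thm:main}.

\medskip\noindent
{\bf Average error.} Jain's proof needs the error bound for each $i$
only on average over a uniform message, and the same is true here. By
averaging there is a $z \in \{0,1\}^n$ for which the error probabilities
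on the messages $z \oplus x^s$, summed over all $i$ and $s$, total at
most $n(n+1)\epsilon$. Take $y^s = \C(z \oplus x^s)$, and complement $g$
when $z_i=1$. The sum over $i$ again gives~(\ref{eqn:main}).

\medskip\noindent
{\bf The constant in the exponent.} Weights in place of marks gain a
factor of $2$, as in the entropy proof for linear codes credited to
Samorodnitsky in~\cite{gkst}. At step $i$ give $j$ the weight $w_i(j) =
\log(|S_j^{i-1}|/|S_j^i|) \geq 0$, increased by $2$ if $i$ is the first
or last flip of $j$. Then $\sum_i w_i(j) \leq \log m+4$. In every case
of Lemma~\ref{lem:main} the set $\{j,k\}$ has weight at least $2$; in
the parity case this is because $j \neq k$ and $|S_j^i||S_k^i| \leq
\frac14|S_j^{i-1}|^2$. The expected weight read by $\cA(\cdot,i)$ is at
most $\frac{c}{m}\sum_j w_i(j)$, so
$$ 2n\,\bigl(1-(n+1)\epsilon\bigr) \;\leq\; c\,(\log m+4). $$
For $c=2$ and $\epsilon=0$ this says $m \geq 2^{n-4}$. The Hadamard code
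has these parameters and length $2^n$.

\medskip\noindent
{\bf Larger error.} Because of the union bound over $n+1$
codewords,~(\ref{eqn:main}) says nothing once $\epsilon \geq
\frac{1}{n+1}$. We do not know whether a count of this kind can give the
constant-error bound of~\cite{kdw}.

\end{document}
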